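\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Lap}{Lap}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ei}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the optimal relaxation theorem for\\
graph-based splitting methods on subspaces}
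\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A graph-based splitting algorithm for intersecting linear subspaces is specified
by a connected graph and a connected spanning subgraph. A theorem of
Arag\'on-Artacho and L\'opez-Pastor says that its fixed-point map is iso-averaged
for all subspaces exactly when the two graphs agree. In that case the best
relaxation parameter is $1$, and the parameters $\theta$ and $2-\theta$ produce
equal errors. We give a short, self-contained proof of these statements. Both
directions of the characterization follow from one scalar identity, while
optimality and symmetry follow together from Pythagoras' theorem and a one-line
induction. We also recover the exact rate of convergence.
\end{abstract}

\section{Introduction}

Let $U_1,\ldots,U_n$, with $n\geq2$, be linear subspaces of a Euclidean space
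$\E\neq\{0\}$, and consider the problem
\begin{equation}\label{problem}
  \text{Find }x\in U_1\cap\cdots\cap U_n.
\end{equation}
Splitting algorithms approach \eqref{problem} through the individual orthogonal
projections $P_{U_i}$. They assemble these into a linear map $T$ and iterate
\[
  v^{k+1}=T_\theta v^k,\quad\text{where }T_\theta:=\theta T+(1-\theta)\Id,
\]
for some \emph{relaxation parameter} $\theta\in(0,2)$.

The model case is the Douglas--Rachford algorithm \cite{LM}, in which $n=2$ and
$T=\Id-P_{U_1}+P_{U_2}(2P_{U_1}-\Id)$. Bauschke, Bello Cruz, Nghia, Phan and Wang
\cite{cosine,relax} found its rate of linear convergence to be
$\sqrt{\theta(2-\theta)c_F^2+(1-\theta)^2}$, where $c_F$ is the cosine of the
Friedrichs angle of the two subspaces. The best choice is therefore $\theta=1$.

Methods that handle $n$ terms with only $n-1$ stored variables were found by Ryu
\cite{ryu} for $n=3$, and by Campoy \cite{campoy} and Malitsky and Tam \cite{MT}
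for general $n$. Bredies, Chenchene and Naldi \cite{BCN} then built such a method
from any pair formed by a connected ordered graph $G$ and a connected spanning
subgraph $G'$.

Does $\theta=1$ remain the best choice in this family? The experiments in
\cite{numerical} suggested that it does when $G=G'$, and that $\theta$ and
$2-\theta$ then perform identically. Arag\'on-Artacho and L\'opez-Pastor
\cite[Theorem~3.2 and Corollary~3.4]{AL} accounted for both observations with the
theorem that $2T^*T=T+T^*$ holds for all subspaces if and only if $G=G'$. Theirs is
the only earlier proof we know of. It writes $T$ in closed form by inverting a
block operator, computes $T^*T$ from that formula, and treats the converse through
a chain of subspace inclusions. Optimality is then deduced from the symmetry and
the convexity of $\theta\mapsto\norm{T_\theta^kx}$. These are established
separately, using normality, complexification and the spectral theorem.

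Our aim is to obtain the same conclusions without those steps. The argument has
two ingredients:
\begin{itemize}
  \item If $Tx\perp x-Tx$ for every $x$, then $\norm{T_\theta x}$ is a
  nondecreasing function of $|1-\theta|$. The relaxed maps commute, so the same is
  true of $\norm{T_\theta^kx}$. This gives optimality and symmetry at once.
  \item For a graph-based method, $\ip{Tv}{v-Tv}$ is a sum of squares indexed by
  the edges of $G$ that are missing from $G'$. This gives both directions of the
  characterization.
\end{itemize}
The second ingredient is the equality case of a familiar computation for proving
nonexpansiveness; see Tam \cite[Lemma~2.4]{tam}. The subspaces on which we test
the converse are those chosen in \cite{AL}. No result of either paper is used in
the proofs.

Section~\ref{sec:iso} contains the comparison of relaxation parameters, followed
by the limit and the rate of the iteration. Section~\ref{sec:graph} contains the
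sum-of-squares identity and the main results, Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}.

\section{Relaxation of iso-averaged maps}\label{sec:iso}

In this section $T:\E\to\E$ is linear, $\Fix T:=\ker(\Id-T)$, and $T_\theta$ is
defined as above for every $\theta\in\R$. The following property was observed for
the Douglas--Rachford map in \cite[Proposition~3.5(iv)]{cosine} and received its
name in \cite{AL}.

\begin{definition}
We call $T$ \emph{iso-averaged} when $2T^*T=T+T^*$.
\end{definition}

The self-adjoint map $T+T^*-2T^*T$ has quadratic form $2\ip{Tx}{x-Tx}$. Hence $T$
is iso-averaged if and only if
\begin{equation}\label{orth}
  \ip{Tx}{x-Tx}=0\quad\text{for all }x\in\E.
\end{equation}
For such a map, Pythagoras' theorem applied to $T_\theta x=Tx+(1-\theta)(x-Tx)$
gives
\begin{equation}\label{pyth}
  \norm{T_\theta x}^2=\norm{Tx}^2+(1-\theta)^2\norm{x-Tx}^2
  \quad\text{for all }x\in\E,\ \theta\in\R.
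\end{equation}

\begin{proposition}\label{prop:compare}
Let $T$ be iso-averaged and let $|1-\alpha|\leq|1-\beta|$. Then
\[
  \norm{T_\alpha^kx-x^\star}\leq\norm{T_\beta^kx-x^\star}
  \quad\text{for all }x\in\E,\ x^\star\in\Fix T\text{ and }k\geq0.
\]
\end{proposition}

\begin{proof}
Since $T_\theta^kx-x^\star=T_\theta^k(x-x^\star)$, we may take $x^\star=0$. The
case $k=0$ is trivial. If the claim holds for $k$ and all $x$, then
\[
  \norm{T_\alpha^{k+1}x}\leq\norm{T_\beta T_\alpha^kx}
  =\norm{T_\alpha^kT_\beta x}\leq\norm{T_\beta^{k+1}x},
\]
by \eqref{pyth} at the point $T_\alpha^kx$, the equality
$T_\alpha T_\beta=T_\beta T_\alpha$, and the claim at the point $T_\beta x$.
\end{proof}

This is all that optimality and symmetry require. We next identify the limit of
the iteration and recover the rate given in \cite[Theorem~2.8]{AL}. Write
$\rho_1(T)$ for the largest modulus of a complex eigenvalue of $T$ other than $1$,
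with $\rho_1(T):=0$ if there is none.

\begin{proposition}\label{prop:rate}
Let $T\neq\Id$ be iso-averaged and let $\theta\in(0,2)$. Then
$\norm{T_\theta^k-P_{\Fix T}}=\rho_1(T_\theta)^k$ for all $k\geq1$, and
\begin{equation}\label{rate}
  \rho_1(T_\theta)=\sqrt{\theta(2-\theta)\rho_1(T)^2+(1-\theta)^2}<1.
\end{equation}
Moreover, $\rho_1(T_\theta)>\rho_1(T)$ unless $\theta=1$.
\end{proposition}

\begin{proof}
Subtracting \eqref{pyth} from its instance $\theta=0$, we get
\begin{equation}\label{decrease}
  \norm{x}^2-\norm{T_\theta x}^2=\theta(2-\theta)\norm{x-Tx}^2
  \quad\text{for all }x\in\E,\ \theta\in\R.
\end{equation}
In particular, $T_2=2T-\Id$ is orthogonal. It fixes $\Fix T$ pointwise, so
$W:=(\Fix T)^\perp\neq\{0\}$ is invariant under $T_2$, and hence under every
$T_\theta$. Let $c_\theta:=\norm{T_\theta|_W}$, and let $m>0$ be the minimum of
$\norm{x-Tx}^2$ on the unit sphere of $W$. For $\theta\in(0,2)$, minimizing
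\eqref{decrease} over this sphere yields
\begin{equation}\label{ctheta}
  1-c_\theta^2=\theta(2-\theta)m=\theta(2-\theta)(1-c_1^2).
\end{equation}
Thus $c_1\leq c_\theta<1$, and the first inequality is strict for $\theta\neq1$.
The map $T_\theta^k-P_{\Fix T}$ vanishes on $\Fix T$ and agrees with $T_\theta^k$
on $W$, so
\begin{equation}\label{conv}
  \norm{T_\theta^k-P_{\Fix T}}=\norm{(T_\theta|_W)^k}\leq c_\theta^k\to0.
\end{equation}

It remains to see that this bound is sharp. The powers of $T_\theta|_W$ are
polynomials in an orthogonal map, hence normal, and the norm of a normal matrix
equals its spectral radius (see, e.g., \cite{HJ}). Since $\Fix T_\theta=\Fix T$,
the eigenvalues of $T_\theta|_W$ are those of $T_\theta$ other than $1$. Therefore
$c_\theta=\rho_1(T_\theta)$, equality holds in \eqref{conv}, and \eqref{ctheta}
becomes \eqref{rate}.
\end{proof}

\begin{remark}
The other assertions of \cite[Theorem~2.8]{AL} are not needed below, but they
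also follow quickly.
\begin{enumerate}[label=(\roman*)]
  \item If $T$ is iso-averaged, then
  $\norm{T_\theta^kx}=\norm{T_{2-\theta}^kx}$ for all $\theta$, $k$ and $x$, by
  Proposition~\ref{prop:compare}. Conversely, this equality for $k=1$, $\theta=0$
  and all $x$ implies \eqref{orth}, because
  $\norm{x}^2-\norm{2Tx-x}^2=4\ip{Tx}{x-Tx}$.
  \item Let $T$ be iso-averaged and $\theta\in(0,2)$. By \eqref{decrease}, we have
  $\norm{T_\theta^{k+1}x}<\norm{T_\theta^kx}$ unless $T_\theta^k(x-Tx)=0$. If
  $\theta\neq1$, then $T_\theta$ is injective by \eqref{pyth}, so the exception
  requires $x\in\Fix T$. If $\theta=1$, then $\ker T^k\subseteq\ker T$ by
  normality, so it requires $T(x-Tx)=0$, and then
  $x=Tx+(x-Tx)\in\Fix T\oplus\ker T$. Identity \eqref{decrease} is used for this
  same purpose in \cite{AL}.
\end{enumerate}
\end{remark}

\section{Graph-based splitting algorithms for subspaces}\label{sec:graph}

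We work with the data of \cite{BCN}, in the notation of \cite{AL}:
\begin{itemize}
  \item $G=(\{1,\ldots,n\},\Ei)$ is a directed graph whose edges $(h,i)$ all
  satisfy $h<i$, and $G'=(\{1,\ldots,n\},\Ei')$ is a subgraph. Both are connected
  when orientations are ignored.
  \item $d_i$ and $d_i'$ count the edges of $G$ and of $G'$ that meet node $i$.
  Connectedness gives $d_i\geq d_i'\geq1$.
  \item The \emph{Laplacian} $\Lap(G')$ has diagonal entries $d_i'$, entries $-1$
  in positions $(h,i)$ and $(i,h)$ for $(h,i)\in\Ei'$, and zeros elsewhere.
  \item $Z\in\R^{n\times(n-1)}$ is any matrix with $ZZ^T=\Lap(G')$.
\end{itemize}
Matrices act blockwise on powers of $\E$, which carry the usual product inner
product. Thus $(Z\bm v)_i=\sum_jZ_{i,j}v_j$, and $Z^T$ is the adjoint of $Z$. The
algorithm associated with these data iterates the relaxations of the linear map
$\T:\E^{n-1}\to\E^{n-1}$ given by
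\begin{equation}\label{T}
  \T\bm v:=\bm v-Z^T\bm x,\quad\text{where }
  x_i:=P_{U_i}\bigg(\frac{2}{d_i}\sum_{h:(h,i)\in\Ei}x_h
  +\frac{1}{d_i}(Z\bm v)_i\bigg)
\end{equation}
is computed successively for $i=1,\ldots,n$.

\begin{lemma}\label{lem:identity}
For every $\bm v\in\E^{n-1}$, with $\bm x$ as in \eqref{T},
\begin{equation}\label{identity}
  \ip{\T\bm v}{\bm v-\T\bm v}=\sum_{(h,i)\in\Ei\setminus\Ei'}\norm{x_h-x_i}^2.
\end{equation}
\end{lemma}

\begin{proof}
An orthogonal projection $P$ satisfies $\ip{y}{Py}=\norm{Py}^2$, so \eqref{T}
gives
\[
  \ip{(Z\bm v)_i}{x_i}=d_i\norm{x_i}^2-2\sum_{h:(h,i)\in\Ei}\ip{x_h}{x_i}.
\]
Node $i$ lies on $d_i$ edges of $G$. Summing over $i$ therefore yields the first
of the equalities
\[
  \ip{\bm v}{Z^T\bm x}=\sum_{(h,i)\in\Ei}\norm{x_h-x_i}^2,
  \qquad
  \norm{Z^T\bm x}^2=\sum_{(h,i)\in\Ei'}\norm{x_h-x_i}^2,
\]
and the second holds because $ZZ^T=\Lap(G')$. Their difference is
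\eqref{identity}.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.2]{AL}}]\label{thm:main}
One has $G=G'$ if and only if $\T$ is iso-averaged for every choice of the linear
subspaces $U_1,\ldots,U_n$.
\end{theorem}

\begin{proof}
If $G=G'$, the sum in \eqref{identity} is empty, so $\T$ satisfies \eqref{orth}.

Otherwise, pick $(p,q)\in\Ei\setminus\Ei'$ and $u\in\E\setminus\{0\}$. Take
$U_p=\E$ and $U_i=\{0\}$ for $i\neq p$, and let $v_j:=Z_{p,j}u$ for all $j$. Then
$x_i=0$ for $i\neq p$, while
\[
  x_p=\frac{(ZZ^T)_{p,p}}{d_p}\,u=\frac{d_p'}{d_p}\,u\neq0.
\]
The edge $(p,q)$ makes the sum in \eqref{identity} positive, so \eqref{orth}
fails.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}[label=(\roman*)]
  \item Identity \eqref{identity} is the scalar counterpart of the operator
  equation \cite[(23)]{AL}. Working with scalars removes the need to solve
  \eqref{T} for $\bm x$. For monotone operators, the analogous computation gives
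  the inequality of \cite[Lemma~2.4]{tam}, in a different normalization. The
  squares indexed by $\Ei\setminus\Ei'$ also occur in the monotonicity argument of
  \cite[Section~3]{BCN}.
  \item In the arXiv version of \cite{AL}, the proof of the converse ends by
  inferring that the kernel $\Lambda\subseteq\E^n$ of the Laplacian of
  $G\setminus G'$ is all of $\E^n$, on the grounds that it projects onto each
  factor. That inference is not valid as written, since $\Lambda$ contains the
  diagonal of $\E^n$ for every pair of graphs. The proof above shows that the test
  subspaces of \cite{AL} nevertheless suffice.
\end{enumerate}
\end{remark}

Combining the two sections gives the optimal relaxation parameter.

\begin{corollary}[{\cite[Corollary~3.4]{AL}}]\label{cor:main}
Suppose that $G=G'$. Let $\bm v\in\E^{n-1}$, $\bm v^\star:=P_{\Fix\T}\bm v$ and
$\theta\in(0,2)$. Then $\T_\theta^k\bm v\to\bm v^\star$ and
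\begin{equation}\label{optimal}
  \norm{\T^k\bm v-\bm v^\star}\leq\norm{\T_\theta^k\bm v-\bm v^\star}
  =\norm{\T_{2-\theta}^k\bm v-\bm v^\star}\quad\text{for all }k\geq0.
\end{equation}
If $\T\neq\Id$, the exact linear rate is given by \eqref{rate} with $T=\T$, and
$\theta=1$ is its only minimizer.
\end{corollary}

\begin{proof}
The map $\T$ is iso-averaged by Theorem~\ref{thm:main}. We obtain \eqref{optimal}
from Proposition~\ref{prop:compare}, taking $(\alpha,\beta)$ equal to
$(1,\theta)$, $(\theta,2-\theta)$ and $(2-\theta,\theta)$. Convergence is trivial
if $\T=\Id$. Otherwise, Proposition~\ref{prop:rate} gives both convergence and the
rate.
\end{proof}

\begin{remark}
The proofs of Proposition~\ref{prop:compare}, Lemma~\ref{lem:identity} and
Theorem~\ref{thm:main} use neither finite dimension nor normality. Consequently,
Theorem~\ref{thm:main} and \eqref{optimal} hold unchanged for closed subspaces of
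any nonzero real Hilbert space. The point $\bm v^\star$ is still the limit there,
since $\T_\theta^k\bm v\to P_{\Fix\T}\bm v$ in norm for every $\theta\in(0,2)$ by
\cite[Theorem~4.8]{linear}.
\end{remark}

Our last observation is that the vector in the proof of Theorem~\ref{thm:main}
also provides a converse to Corollary~\ref{cor:main}.

\begin{example}[Failure of optimality and symmetry when $G\neq G'$]
Let $G\neq G'$, choose $p$, the subspaces and $\bm v\neq0$ as in that proof, and
set $r:=d_p'/d_p\in(0,1)$. Then $(Z^T\bm x)_j=Z_{p,j}x_p=rv_j$, so
\[
  \T_\theta^k\bm v=(1-\theta r)^k\bm v\to0\quad\text{for all }\theta\in(0,2).
\]
If $1<\theta<\min\{2,1/r\}$, then $0<1-\theta r<1-r<1-(2-\theta)r$, and both
relations in \eqref{optimal} fail for every $k\geq1$. Hence each of the two
relations, when required for all subspaces, starting points and parameters, is
equivalent to $G=G'$.
\end{example}

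\end{document}
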